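\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\boldsymbol{q}}

\title{Efficient high-dimensional changepoint estimation with heterogeneous and dependent missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the time of a change in mean in a high-dimensional Gaussian series with entries missing completely at random. The guarantee of Follain, Wang and Samworth for this problem is expressed through a weighted Euclidean norm of the change. It requires every coordinate to be observed frequently, and it matches their lower bound, up to a logarithmic factor, when the non-zero changes have similar sizes. We show that the difficulty is in general governed by a Hellinger functional $\I$, which equals $\sum_j q_j(1-e^{-\theta_j^2/(8\sigma^2)})$ when coordinate $j$ changes by $\theta_j$ and is observed independently with probability $q_j$. We construct a polynomial-time estimator with root mean squared error of order $1/\I$, which can improve on the earlier bound by a polynomial factor. There is no logarithmic loss and no lower bound on the observation probabilities, and the missingness may be arbitrarily dependent across coordinates. Our only condition is on the signal strength, and we prove that it is necessary in a minimax sense. When it holds with a growing margin and $\I\le 1/2$, the estimator also attains the exact constant: its risk is asymptotically the minimax risk of an oracle who knows both mean vectors and the missingness distribution.
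\end{abstract}

\textit{Key words}: changepoint estimation; Hellinger distance; minimax risk; missing data; Pitman estimator; sparsity

\section{Introduction}

When many quantities are monitored over time, it is unusual for all of them to be recorded on every occasion. Instruments report at different rates, and those that share a site or a power supply tend to fail together. If the system undergoes an abrupt change, then the accuracy with which the change can be dated depends jointly on which coordinates moved, how far they moved and how often they are seen.

This interaction was first quantified by \citet{FWS}. In their model, $n$ independent $p$-variate Gaussian vectors with covariance $\sigma^2I_p$ change in mean by a $k$-sparse vector $\theta$ after time $z$, and the entries of row $j$ are observed independently with probability $q_j$. Write $\tau:=\min(z,n-z)/n$, $\|\theta\|_{2,\q}^2:=\sum_jq_j\theta_j^2$,
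\begin{equation}\label{Eq:rho}
\rho:=\frac1\tau\sqrt{\frac{\log(pn)}{n}}\;\frac{\sigma\sqrt k+\|\theta\|_2}{\|\theta\|_{2,\q}}
\qquad\text{and}\qquad
\Delta:=\frac{\sigma^2+\|\theta\|_\infty^2}{\|\theta\|_{2,\q}^2}.
\end{equation}
Their main result (Theorem~2; we use the numbering of the arXiv version) states that if
\begin{equation}\label{Eq:Old}
\rho\le c\qquad\text{and}\qquad n\tau^2\min_{j}q_j\ge C_1k\log(pn),
\end{equation}
then a sample-splitting version of their \texttt{MissInspect} estimator has error at most $C_2\Delta\log(pn)$ with probability at least $1-23/n$. Without the second condition they obtain a slower rate. They also give a lower bound of order $\Delta$ for changes whose non-zero entries are of comparable magnitude.

Our purpose is to find the optimal error without these restrictions. The answer involves a different functional of $\theta$ and $\q$, namely
\begin{equation}\label{Eq:Irow}
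\I(\theta)=\sum_{j=1}^pq_j\bigl(1-e^{-\theta_j^2/(8\sigma^2)}\bigr).
\end{equation}
The contribution of each row saturates separately, because one observation can do no more than reveal on which side of the change it lies. We always have $1/\I(\theta)\le8\Delta$, and the two quantities have the same order for changes of comparable magnitude. In general, however, $\Delta$ can be polynomially larger in $n$, even under~\eqref{Eq:Old}.

Section~\ref{Sec:Method} extends~\eqref{Eq:Irow} to an arbitrary distribution of missingness patterns, and describes an estimator that we call \texttt{MissPitman}. Section~\ref{Sec:Theory} contains its guarantees. For a $k$-sparse change, Theorem~\ref{Thm:Rate} shows that the mean squared error is $O\{1/\I(\theta)^2\}$ as soon as
\begin{equation}\label{Eq:IntroCond}
n\tau\,\I(\theta)\ge C\{k\log(ep/k)+\log(1/\tau)\}.
\end{equation}
More generally, it gives the same conclusion for any subset of the rows, whatever happens in the others. It follows that the bound of \citet{FWS} can be achieved with the second condition in~\eqref{Eq:Old} deleted and the first weakened, and that no logarithm is needed in mean square (Corollary~\ref{Cor:FWS}). Theorems~\ref{Thm:Exact} and~\ref{Thm:Lower} show that the estimator attains the exact minimax constant, with no assumption on the relative sizes of the entries of $\theta$. Theorem~\ref{Thm:Necessary} shows that both terms in~\eqref{Eq:IntroCond} are needed. Section~\ref{Sec:Ext} discusses the scope of these results, Section~\ref{Sec:Proofs} gives their proofs, and the Appendix collects auxiliary lemmas.

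For fully observed data, changepoint localisation is well developed: see \citet{Verzelen} for the univariate problem, and \citet{WS}, \citet{Kaul}, \citet{Pilliat}, \citet{Moen} and \citet{Reale} for sparse changes in high dimensions. In particular, \citet{Kaul} obtain the rate $\sigma^2/\|\theta\|_2^2$ by plugging estimated means into a second-stage fit, and we follow the same broad plan. The obstacle created by missingness is that the means of rarely observed rows cannot be estimated accurately in Euclidean norm, while a single entry from such a row can dominate the likelihood. Other work with missing data includes \citet{Xie} on time-varying submanifolds and \citet{Londschien} on graphical models. \citet{LiuChen} give permutation tests for distributional changes, and also review imputation-based methods for multiple changes in mean. We know of no earlier improvement of the bounds of \citet{FWS} in their model. Finally, the efficiency of Bayes (Pitman) estimators in parametric changepoint problems is classical \citep{IH}; see \citet{DN} and \citet{GKN} for the limit experiments, including continuity and exponential moment results. Our contribution on this point is to attain the Pitman risk in high dimensions, uniformly over the unknown means and missingness distribution.

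We end the introduction with notation. Let $[n]:=\{1,\ldots,n\}$. For $v\in\R^p$ and $A\subseteq[p]$, the vector $v_A\in\R^p$ agrees with $v$ on $A$ and is zero elsewhere, and $\|v\|_0$ counts the non-zero entries of $v$. The entrywise product is denoted by $\circ$. We put $d(s):=s\log(ep/s)$ and $d(0):=0$. This function is concave and increasing on $[0,p]$, with $d(s)\ge s$ and $\binom ps\le e^{d(s)}$. The affinity of two densities $f,f'$ is $\int\sqrt{ff'}$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from one appearance to the next. Ties are broken in favour of the smallest index.

\section{\texttt{MissPitman} methodology}\label{Sec:Method}

Let $X=(X_{j,t})\in\R^{p\times n}$ have independent columns, distributed as $N_p(\mu^{(1)},\sigma^2I_p)$ for $t\le z$ and as $N_p(\mu^{(2)},\sigma^2I_p)$ for $t>z$. Here $z\in[n-1]$, $\theta:=\mu^{(2)}-\mu^{(1)}\ne0$, and $\mu^{(1)}$ is unrestricted. Let $\Omega=(\omega_{j,t})$ be independent of $X$, with independent columns drawn from a distribution $Q$ on $\{0,1\}^p$. We observe $(X\circ\Omega,\Omega)$. As in \citet{FWS}, $\sigma$ is known, but $Q$ is not.

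We fix a partition $\G$ of $[p]$ into \emph{groups} such that the subvectors $(\omega_j)_{j\in G}$, $G\in\G$, are independent when $\omega\sim Q$. This is no restriction, since $\G=\{[p]\}$ is allowed for every $Q$. By the \emph{row-homogeneous model} we mean that of \citet{FWS}, where $Q=\bigotimes_j\mathrm{Bern}(q_j)$, with the partition into singletons. For $v\in\R^p$ and $J\subseteq[n]$, define
\begin{align*}
\I_G(v)&:=\E_{\omega\sim Q}\Bigl\{1-\exp\Bigl(-\frac1{8\sigma^2}\sum_{j\in G}\omega_jv_j^2\Bigr)\Bigr\},\qquad \I(v):=\sum_{G\in\G}\I_G(v),\\
\Phi_J(v)&:=\sum_{t\in J}\sum_{G\in\G}\Bigl\{1-\exp\Bigl(-\frac1{8\sigma^2}\sum_{j\in G}\omega_{j,t}v_j^2\Bigr)\Bigr\}.
\end{align*}
Thus $1-\I_G(\theta)$ is the affinity between the pre- and post-change laws of what is observed in group $G$ at one time point, and $\Phi_J(v)$ is an observable version of $|J|\I(v)$. In the row-homogeneous model, $\I$ reduces to~\eqref{Eq:Irow}. We write $N_j(J):=\sum_{t\in J}\omega_{j,t}$, and let $\bar X_j(J)$ be the average of the observed entries of row $j$ in $J$, set to zero if there are none.

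The estimator has three stages. The first finds the change roughly. For $h\in\{1,2,4,\ldots\}$ and $i\in\mathbb N$, let $B_{h,i}:=\{(i-1)h+1,\ldots,ih\}$. Call $(h,i)$ a \emph{frame} if $i\ge2$ and $(i+1)h\le n$, and let $D_{h,i}:=\{t:(i-2)h<t<(i+1)h\}$. With $L_j:=N_j(B_{h,i-1})$ and $R_j:=N_j(B_{h,i+1})$, set
\begin{align*}
T^{h,i}_j&:=\frac1\sigma\sqrt{\frac{L_jR_j}{L_j+R_j}}\bigl\{\bar X_j(B_{h,i+1})-\bar X_j(B_{h,i-1})\bigr\},\\
V_{h,i}&:=\max_{A\subseteq[p]}\bigl\{\|T^{h,i}_A\|_2^2-10d(|A|)\bigr\}-8\log(n/h),
\end{align*}
where $T_j^{h,i}:=0$ if $L_jR_j=0$. These are local MissCUSUM statistics, combined by a scan over subsets in the manner of \citet{EH}. We choose the time that leaves the least evidence of a change elsewhere:
\begin{equation}\label{Eq:Pilot}
\tilde z:=\argmin_{t\in[n-1]}\ \max\{V_{h,i}:(h,i)\text{ is a frame and }t\notin D_{h,i}\},
\end{equation}
with $\max\emptyset:=-\infty$.

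The second stage takes a window $W$ around $\tilde z$, and two blocks $J_1$ and $J_2$ on either side of it. We let $\hat\mu^{(b)}:=(\bar X_j(J_b))_{j\in[p]}$ for $b\in\{1,2\}$, and $\hat\theta:=\hat\mu^{(2)}-\hat\mu^{(1)}$. Rows are then selected according to their estimated information $g(A):=\Phi_{J_1}(\hat\theta_A)$. Starting from $A_0:=\emptyset$, form $A_s$ by adding to $A_{s-1}$ the new row that increases $g$ most. For a tuning parameter $M>1$, put
\begin{equation}\label{Eq:Select}
\hat s:=\argmax_{0\le s\le p}\{g(A_s)-M^2d(s)\},\qquad\hat S:=A_{\hat s}.
\end{equation}
A row that is seen only a few times adds little to $g$, however large its apparent change.

The third stage computes a posterior mean from a clipped likelihood. Clipping as a protection against misspecification goes back to \citet{Huber}; for robust tests analysed through the Hellinger distance, see \citet{Birge}. Let $\mathrm{clip}_M$ be the projection onto $[-2\log M,2\log M]$, and for $r,t\in W$ let
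\begin{equation}\label{Eq:Weights}
\hat\ell_r:=\sum_{G\in\G}\mathrm{clip}_M\biggl\{\sum_{j\in G\cap\hat S}\frac{\omega_{j,r}\hat\theta_j}{\sigma^2}\Bigl(X_{j,r}-\frac{\hat\mu^{(1)}_j+\hat\mu_j^{(2)}}2\Bigr)\biggr\},\qquad
w_t:=\exp\Bigl(-\sum_{r\in W,\,r\le t}\hat\ell_r\Bigr).
\end{equation}
Algorithm~\ref{Algo} gives the whole procedure. Since $V_{h,i}$ is found by sorting, it takes $O(np^2)$ operations. The output is real-valued, and rounding it to the nearest integer at most doubles the error.

\begin{algorithm}[htbp]
\KwIn{$X\circ\Omega$, $\Omega$, $\sigma$, $\G$, $M$}
Compute $\tilde z$ from~\eqref{Eq:Pilot}; if $\min(\tilde z,n-\tilde z)<3$, stop and return $\hat z=\tilde z$\;
Let $m$ be the largest power of two with $3m\le\min(\tilde z,n-\tilde z)$, and let $i\leftarrow\lceil\tilde z/m\rceil$\;\label{Step:Config}
$J_1\leftarrow B_{m,i-2}$, \ $W\leftarrow B_{m,i-1}\cup B_{m,i}\cup B_{m,i+1}$, \ $J_2\leftarrow B_{m,i+2}$\;
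Compute $\hat\mu^{(1)}$, $\hat\mu^{(2)}$ and the set $\hat S$ in~\eqref{Eq:Select}\;
$\hat z\leftarrow\sum_{t\in W}tw_t\big/\sum_{t\in W}w_t$, with $w_t$ from~\eqref{Eq:Weights}\;
\KwOut{$\hat z$}
\caption{\label{Algo}The \texttt{MissPitman} algorithm}
\end{algorithm}

\section{Theoretical guarantees}\label{Sec:Theory}

Our upper bounds hold for every $M\ge M_0$, where $M_0$ is a universal constant. They assume that some non-empty set $S\subseteq[p]$ satisfies
\begin{equation}\label{Eq:Cond}
n\tau\,\I(\theta_S)\ge M^4\bigl\{|S|\log(ep/|S|)+\log(1/\tau)\bigr\}.
\end{equation}
The algorithm is not told $S$, and $\theta$ need not vanish outside it. We begin with the first two stages.

\begin{proposition}\label{Prop:Pilot}
Under~\eqref{Eq:Cond}, we have $\PP(|\tilde z-z|>n\tau/20)\le6e^{-n\tau\I(\theta_S)/M^2}$.
\end{proposition}

\begin{proposition}\label{Prop:Select}
Assume~\eqref{Eq:Cond}, and run the second stage with deterministic sets $J_1\subseteq[z]$ and $J_2\subseteq[n]\setminus[z]$ of common size $m\ge n\tau/7$. There is an event, determined by the columns in $J_1\cup J_2$ and of probability at least $1-6e^{-n\tau\I(\theta_S)/M^2}$, on which $\hat I:=\I(\hat\theta_{\hat S})$ satisfies
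\begin{equation}\label{Eq:Good}
\hat I\ge\Bigl(1-\frac CM\Bigr)\I(\theta_S),\qquad|\I(\theta_{\hat S})-\hat I|\le\frac{C\hat I}M,\qquad\max_{b\in\{1,2\}}\I\bigl((\hat\mu^{(b)}-\mu^{(b)})_{\hat S}\bigr)\le\frac{C\hat I}{M^2}.
\end{equation}
\end{proposition}

So the selected rows carry almost as much information as $S$, and the estimated means are accurate when measured by $\I$. Individual entries of these means may still be badly wrong, which is why we clip. Our first main result is the following.

\begin{theorem}\label{Thm:Rate}
Let $\hat z$ be the output of Algorithm~\ref{Algo} with $M\ge M_0$. For every $Q$, $\mu^{(1)}$, $\mu^{(2)}$ and $z$, and every non-empty $S$ satisfying~\eqref{Eq:Cond}, we have
\[
\PP(|\hat z-z|\ge r)\le12e^{-r\I(\theta_S)/3}+30e^{-n\tau\I(\theta_S)/M^2}\quad\text{for all }r>0,
\]
and
\[
\E(\hat z-z)^2\le\frac C{\I(\theta_S)^2}.
\]
\end{theorem}

A suitable choice of $S$ gives a direct comparison with the earlier bound.

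\begin{corollary}\label{Cor:FWS}
Consider the row-homogeneous model with $\|\theta\|_0\le k$, take $M=M_0$, and define $\rho$ and $\Delta$ by~\eqref{Eq:rho}. If $\tau\rho^2\le1/(48M_0^4)$, then $\E(\hat z-z)^2\le C\Delta^2$, and
\[
\PP(|\hat z-z|\ge48y\Delta)\le12e^{-y}+30(pn)^{-3}\quad\text{for all }y>0.
\]
\end{corollary}

With $y=\log n$, this gives the conclusion of \citet[Theorem~2]{FWS}, with $\log n$ in place of $\log(pn)$. The requirement on $\rho^2$ is weaker by a factor of $\tau$, and there is none on $\min_jq_j$.

Theorem~\ref{Thm:Rate} can be much stronger than its corollary. Fix $\alpha\in(0,1)$ and take $p=k=2$, $\sigma=1$, $\tau=1/2$, $\q=(1,n^{-\alpha})$ and $\theta=(1,n^{\alpha/2})$. Then~\eqref{Eq:Old} holds for large $n$ and $\Delta\log(pn)$ is of order $n^\alpha\log n$, whereas our mean squared error is bounded. Dependence in the missingness also matters. Suppose that $k$ entries of $\theta$ equal $\sigma$, that the rest are zero, and that each entry of $X$ is seen with probability $q$. Then $\I(\theta)$ has order $kq$ if entries are missing independently, but order $q$ if whole columns are missing together.

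We next turn to the leading constant. Extend the sample to all integer times, and let
\begin{equation}\label{Eq:Z}
\ell_r:=\sum_{j=1}^p\frac{\omega_{j,r}\theta_j}{\sigma^2}\Bigl(X_{j,r}-\frac{\mu_j^{(1)}+\mu_j^{(2)}}2\Bigr),\qquad
Z_t:=\begin{cases}\exp\bigl(-\sum_{z<r\le z+t}\ell_r\bigr)&\text{if }t\ge0,\\ \exp\bigl(\sum_{z+t<r\le z}\ell_r\bigr)&\text{if }t<0.\end{cases}
\end{equation}
Then $Z_t$ is the likelihood ratio of a change at $z+t$ against a change at $z$. An oracle with this infinite sample and knowledge of both means could use the Pitman estimator, whose risk is
\[
\mathcal R:=\E\biggl\{\biggl(\frac{\sum_{t\in\mathbb Z}tZ_t}{\sum_{t\in\mathbb Z}Z_t}\biggr)^2\biggr\}.
\]
This depends only on $\theta/\sigma$ and $Q$.

\begin{theorem}\label{Thm:Exact}
Suppose that $\I(\theta)\le1/2$. Then $1/144\le\I(\theta)^2\mathcal R\le2$. If moreover $M\ge M_0$ and~\eqref{Eq:Cond} holds for a set $S$ with $\I(\theta_S)\ge(1-1/M)\I(\theta)$, then
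\[
\E(\hat z-z)^2\le(1+CM^{-c})\,\mathcal R.
\]
\end{theorem}

The last requirement on $S$ is automatic when $S$ is the support of $\theta$. The restriction to $\I(\theta)\le1/2$ excludes only cases in which Theorem~\ref{Thm:Rate} already gives a bounded risk. The matching lower bound holds for each pair of means and each $Q$ separately.

\begin{theorem}\label{Thm:Lower}
Fix $Q$, $\mu^{(1)}$ and $\mu^{(2)}$ with $\I(\theta)\le1/2$. Let $\check z$ be any real-valued estimator, which may depend on these parameters, and write $\PP_z$ and $\E_z$ when the change is at $z$.
\begin{enumerate}
\item[(a)] If $1\le z_0<z_0+r\le n-1$, then $\max_{z\in\{z_0,z_0+r\}}\PP_z(|\check z-z|\ge r/2)\ge\frac14e^{-3r\I(\theta)}$.
\item[(b)] For every non-empty interval of integers $K\subseteq[n-1]$,
\[
\max_{z\in K}\E_z(\check z-z)^2\ge\bigl[1-C\{|K|\I(\theta)\}^{-c}\bigr]\mathcal R.
\]
\end{enumerate}
\end{theorem}

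Part (a) shows that the exponential tail in Theorem~\ref{Thm:Rate} has the right form. To interpret part (b), take any sequence of problems with $\|\theta\|_0\le k$, $\I(\theta)\le1/2$, $\tau_0\le1/4$ and
\[
\frac{n\tau_0\,\I(\theta)}{k\log(ep/k)+\log(1/\tau_0)}\to\infty.
\]
Then the minimax mean squared error over $\{z:\tau\ge\tau_0\}$ is $\{1+o(1)\}\mathcal R$, and \texttt{MissPitman} attains it when $M\to\infty$ slowly enough. To first order, nothing is lost by not knowing the means, the sparsity, the support or $Q$.

Finally, we show that~\eqref{Eq:Cond} cannot be weakened by more than a constant factor. In the row-homogeneous model with given $\q$ and $\sigma$, for $k\in[p]$, an integer $1\le m\le n/4$ and $I>0$, let $\mathcal P(k,m,I)$ be the class of distributions with $\|\theta\|_0\le k$, $n\tau\ge m$ and $\I(\theta)\ge I$. By Theorem~\ref{Thm:Rate}, the minimax risk over this class is at most $C/I^2$ if $mI\ge M_0^4\{d(k)+\log(n/m)\}$.

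\begin{theorem}\label{Thm:Necessary}
For every $\Lambda\ge1$ there exists $\gamma>0$, depending only on $\Lambda$, such that if $I\le\gamma\min(1,k\min_jq_j)$ and $1/\gamma\le mI\le\gamma\{k\log(ep/k)+\log(n/m)\}$, then
\[
\inf_{\check z}\sup_{P\in\mathcal P(k,m,I)}\E_P(\check z-z)^2\ge\frac\Lambda{I^2}.
\]
\end{theorem}

\section{Extensions}\label{Sec:Ext}

If nothing is known about the dependence in the missingness, Algorithm~\ref{Algo} can be run with a single group. For any valid finer partition, this replaces $\I=\sum_G\I_G$ by $1-\prod_G(1-\I_G)$, which lies in $[1-e^{-\I},\I]$. The two differ by at most a factor of two when $\I\le1$, and $\mathcal R$ is unchanged. Up to constants, knowledge of the groups therefore helps our bounds only when the error is already of constant order or smaller.

Several questions are left open. When~\eqref{Eq:IntroCond} fails, Theorem~\ref{Thm:Rate} may still apply to a proper subset of the support, but we do not claim that the resulting bound is optimal. Our proofs use Gaussian noise of known variance, and missingness patterns that are independent and identically distributed over time. They do not cover long outages, informative missingness or multiple changes. Lastly, we have not optimised $M_0$, and a practical choice of $M$ would need numerical study.

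\section{Proof of main results}\label{Sec:Proofs}

By rescaling, we take $\sigma=1$. We enlarge $M_0$ as needed; the constants $C$ do not depend on it. Except in the proofs of Corollary~\ref{Cor:FWS} and Theorem~\ref{Thm:Necessary}, we write $k:=|S|$, $I_S:=\I(\theta_S)$, $I:=\I(\theta)$ and $x:=n\tau I_S/M^2$. Since $I_S\le k\le d(k)$, condition~\eqref{Eq:Cond} gives
\begin{equation}\label{Eq:x}
d(k)+\log(1/\tau)\le x/M^2\qquad\text{and}\qquad n\tau\ge M^4.
\end{equation}
For $A\subseteq G\in\G$ and $a\in\R^p$, let $u_{A,a}$ be the square root of the density of $(\omega_j,\omega_jY_j)_{j\in A}$, where $\omega\sim Q$ and $Y\sim N_p(a,I_p)$ are independent. The dominating measure draws the pattern from $Q$ and puts Lebesgue measure on the observed coordinates. The affinity of $N(0,1)$ and $N(y,1)$ is $e^{-y^2/8}$, so with $\|\cdot\|$ denoting the $L^2$ norm,
\begin{equation}\label{Eq:Hell}
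\|u_{A,a}-u_{A,a'}\|^2=2\I_G\bigl((a-a')_A\bigr).
\end{equation}
In particular, $\sqrt{\I}$ satisfies the triangle inequality. It is also immediate that $\I(v_A)$ is increasing in $A$, that $\I(v_{A\cup A'})\le\I(v_A)+\I(v_{A'})$, and that
\begin{equation}\label{Eq:PhiQuad}
\Phi_J(v)\le\frac18\sum_{j=1}^pN_j(J)v_j^2.
\end{equation}

\subsection{Proof of Proposition~\ref{Prop:Pilot}}

\begin{proof}
If $z\notin D_{h,i}$, then given $\Omega$ the entries of $T^{h,i}$ are independent, and each is standard normal or zero. Lemma~\ref{Lem:Chi} gives $\PP(V_{h,i}>4x)\le(h/n)^2e^{-x}$. There are at most $n/h$ frames at each scale $h\le n/3$. Hence, with probability at least $1-e^{-x}$, the criterion in~\eqref{Eq:Pilot} is at most $4x$ at $t=z$. On this event, $\tilde z\in D_{h,i}$ for every frame with $V_{h,i}>4x$.

Now let $h$ be the power of two in $(n\tau/80,n\tau/40]$ and let $i:=\lceil z/h\rceil$. Then $(h,i)$ is a frame, and every point of $D_{h,i}$ is within $2h\le n\tau/20$ of $z$. It suffices to show that $V_{h,i}>4x$ with probability at least $1-5e^{-x}$. Write $T^{h,i}=a+\xi$ with $a:=\E(T^{h,i}\mid\Omega)$, so that $a_j^2\ge\min(L_j,R_j)\theta_j^2/2$. Let $S_1:=\{j\in S:L_j\le R_j\}$ and $S_2:=S\setminus S_1$. We use~\eqref{Eq:PhiQuad} and apply Lemma~\ref{Lem:Cover} to both blocks; the lemma is uniform in $v$, so it covers these random sets. With probability at least $1-4e^{-x}$,
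\begin{align*}
\|a_S\|_2^2&\ge4\Phi_{B_{h,i-1}}(\theta_{S_1})+4\Phi_{B_{h,i+1}}(\theta_{S_2})\\
&\ge2h\{\I(\theta_{S_1})+\I(\theta_{S_2})\}-8\{2d(k)+x\}\ge2hI_S-24x.
\end{align*}
By Lemma~\ref{Lem:Chi}, $\|\xi_S\|_2^2\le14x$ with probability at least $1-e^{-x}$. On these events,~\eqref{Eq:x} yields
\[
V_{h,i}\ge\tfrac12\|a_S\|_2^2-\|\xi_S\|_2^2-10d(k)-8\log(80/\tau)\ge(M^2/80-76)x>4x.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{Prop:Select}}

\begin{proof}
Let $e^{(b)}:=\hat\mu^{(b)}-\mu^{(b)}$. Given $\Omega$, the variables $N_j(J_b)^{1/2}e_j^{(b)}$, $j\in[p]$, are independent, and each is standard normal or zero. For $b\in\{1,2\}$, apply Lemma~\ref{Lem:Chi} to these variables and Lemma~\ref{Lem:Cover} to $J_b$. We work on the intersection of the four events, which has probability at least $1-6e^{-x}$.

For every $A\subseteq[p]$,~\eqref{Eq:PhiQuad} gives $\Phi_{J_b}(e_A^{(b)})\le C\{d(|A|)+x\}$, and so by Lemma~\ref{Lem:Cover},
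\begin{equation}\label{Eq:Err}
m\I(e_A^{(b)})\le C\{d(|A|)+x\}.
\end{equation}
This holds even if $A$ contains rows that are never observed in $J_b$. By~\eqref{Eq:Err}, the triangle inequality for $\sqrt\I$ and Lemma~\ref{Lem:Cover} again,
\begin{equation}\label{Eq:gApprox}
\max_{v\in\{\theta,\hat\theta\}}\Bigl|\sqrt{g(A)}-\sqrt{m\I(v_A)}\Bigr|\le C\sqrt{d(|A|)+x}\quad\text{for all }A\subseteq[p].
\end{equation}

We next claim that, deterministically,
\begin{equation}\label{Eq:Greedy}
g(\hat S)\ge M^2d(\hat s)\qquad\text{and}\qquad g(\hat S)\ge g(S)-2M^2d(k).
\end{equation}
The first inequality follows by comparison with $s=0$ in~\eqref{Eq:Select}. For the second, we adapt the argument of \citet{NWF}. The function $g$ is a sum of increasing concave functions of non-negative additive set functions. It is therefore increasing and submodular: the gain from adding a given row decreases as the set grows. Let $s:=\min(\hat s+k,p)$. By~\eqref{Eq:Select} and the concavity of $d$, we have $g(A_s)-g(\hat S)\le M^2d(k)$. If $s=p$, then $g(S)\le g(A_s)$ and the claim follows. Otherwise, the gain from adding any row to $A_s$ is at most each of the last $k$ greedy gains, and hence at most their average. Thus
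\[
g(S)\le g(A_s\cup S)\le g(A_s)+\{g(A_s)-g(\hat S)\}\le g(\hat S)+2M^2d(k),
\]
which proves~\eqref{Eq:Greedy}.

Since $M^2d(k)\le x\le7mI_S/M^2$, we deduce from~\eqref{Eq:gApprox} with $A=S$ and from~\eqref{Eq:Greedy} that $g(\hat S)\ge(1-C/M)mI_S$. Consequently, $d(\hat s)+x\le Cg(\hat S)/M^2$. Taking $A=\hat S$ in~\eqref{Eq:gApprox}, both $m\hat I$ and $m\I(\theta_{\hat S})$ lie within a factor $1\pm C/M$ of $g(\hat S)$. Together with~\eqref{Eq:Err}, this gives~\eqref{Eq:Good}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Rate} and Corollary~\ref{Cor:FWS}}

Let $U\ni0$ be a finite or infinite interval of integers, and let $\kappa>0$. We call a family $Y=(Y_t)_{t\in U}$ of positive random variables a \emph{$\kappa$-walk} if $Y_0=1$ and, on each side of zero, the successive ratios $Y_t/Y_{t-\mathrm{sgn}(t)}$ are independent and identically distributed, with square roots of mean at most $e^{-\kappa}$. We write $\zeta(Y):=\sum_{t\in U}tY_t/\sum_{t\in U}Y_t$. The process $Z$ in~\eqref{Eq:Z} is an $I$-walk, because
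\begin{equation}\label{Eq:Affinity}
\E Z_t=1\qquad\text{and}\qquad\E\sqrt{Z_t}=\prod_{G\in\G}\{1-\I_G(\theta)\}^{|t|}\in\bigl[1-|t|I,\,e^{-|t|I}\bigr].
\end{equation}
The next proposition shows that the clipped likelihood behaves similarly. Its second part is for use in Theorem~\ref{Thm:Exact}.

\begin{proposition}\label{Prop:Clip}
Let $\hat\mu^{(1)}$, $\hat\mu^{(2)}$ and $\hat S$ be deterministic and satisfy~\eqref{Eq:Good}. Let $W\ni z$ be a deterministic interval, and put $\hat Z_t:=w_{z+t}/w_z$ for $t\in W-z$.
\begin{enumerate}
\item[(a)] $\hat Z$ is a $(2I_S/3)$-walk.
\item[(b)] If $I_S\ge(1-1/M)I$, then $\E\min\bigl(1,|Z_t^{1/2}-\hat Z_t^{1/2}|\bigr)\le C\sqrt{|t|I/M}$ for all $t\in W-z$.
\end{enumerate}
\end{proposition}

\begin{proof}
By symmetry, it is enough to consider times after $z$.

(a) Fix $G$, and let $u,v,\hat u,\hat v$ denote $u_{G\cap\hat S,a}$ for $a=\mu^{(2)},\mu^{(1)},\hat\mu^{(2)},\hat\mu^{(1)}$ respectively. By~\eqref{Eq:Hell}, $\|\hat u-\hat v\|^2=2\hat I_G$ and $\|u-\hat u\|^2=2\epsilon_G$, where $\sum_G\hat I_G=\hat I$ and $\sum_G\epsilon_G\le C\hat I/M^2$. The factor that $G$ contributes to $e^{-\hat\ell_r/2}$ is the projection $\psi$ of $\hat v/\hat u$ onto $[1/M,M]$. Wherever $\psi\ne\hat v/\hat u$, we have
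\[
|\psi-\hat v/\hat u|\,\hat u^2\le\frac{\max(\hat u,\hat v)^2}M\le\frac{(\hat u-\hat v)^2}{M(1-1/M)^2}.
\]
Since $\int\hat u\hat v=1-\hat I_G$, it follows that
\begin{equation}\label{Eq:ClipErr}
\int|\psi-\hat v/\hat u|\,\hat u^2\le\frac{3\hat I_G}M\qquad\text{and}\qquad\int\psi\hat u^2\le1-\Bigl(1-\frac3M\Bigr)\hat I_G\le1.
\end{equation}
Moreover, $|\psi-1|\le M$ and $|\psi-1|\hat u\le|\hat v-\hat u|$. Hence, by the Cauchy--Schwarz inequality,
\[
\int\psi(u^2-\hat u^2)=\int(\psi-1)(u-\hat u)^2+2\int(\psi-1)\hat u(u-\hat u)\le2M\epsilon_G+4(\hat I_G\epsilon_G)^{1/2}.
\]
The groups are independent, so for $r>z$,
\[
\log\E e^{-\hat\ell_r/2}\le\sum_G\Bigl\{-\Bigl(1-\frac3M\Bigr)\hat I_G+2M\epsilon_G+4(\hat I_G\epsilon_G)^{1/2}\Bigr\}\le-\Bigl(1-\frac CM\Bigr)\hat I\le-\frac{2I_S}3.
\]

(b) We may assume that $0<tI\le M$. By~\eqref{Eq:Good}, we have $\hat I\le CI$ and $0\le I-\I(\theta_{\hat S})\le CI/M$. We pass from $Z_t$ to $\hat Z_t$ in three steps.

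First we discard the unselected rows. Write $Z_t=Z'Z''$, where $Z'$ involves the rows in $\hat S$ and $Z''$ the others. Given $\Omega$, these factors are independent and have mean one. Let $\alpha',\alpha''\in[0,1]$ be the conditional means of their square roots. Then
\begin{align*}
\E|\sqrt{Z_t}-\sqrt{Z'}|&\le\E\bigl\{\alpha'\sqrt{2(1-\alpha'')}\bigr\}\le\{2\E(\alpha'-\alpha'\alpha'')\}^{1/2}\\
&=\Bigl[2\prod_G\{1-\I_G(\theta_{\hat S})\}^t-2\prod_G\{1-\I_G(\theta)\}^t\Bigr]^{1/2}\le\bigl[2t\{I-\I(\theta_{\hat S})\}\bigr]^{1/2},
\end{align*}
which is at most $C\sqrt{tI/M}$.

Second, we replace the means by their estimates. Now let $u,v,\hat u,\hat v$ denote the products of the root densities in (a) over all groups and over the times $z+1,\ldots,z+t$. The true density is $u^2$, and $\sqrt{Z'}=v/u$. Squared Hellinger distance is subadditive over products, so $\|u-\hat u\|$ and $\|v-\hat v\|$ are at most $\eta:=C\sqrt{tI}/M$. The event $\{\hat u<u/2\}$ has probability at most $4\eta^2$, and on its complement,
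\[
u^2|v/u-\hat v/\hat u|\le u|v-\hat v|+2\hat v|u-\hat u|.
\]
Therefore $\E\min(1,|v/u-\hat v/\hat u|)\le3\eta+4\eta^2\le C\eta$.

Third, we clip. Under the density $\hat u^2$, both $\hat v/\hat u$ and $\hat Z_t^{1/2}$ are products of independent factors, indexed by groups and times, each of mean at most one. Exchanging the factors one at a time and using~\eqref{Eq:ClipErr} gives $\int|\hat v/\hat u-\hat Z_t^{1/2}|\hat u^2\le3t\hat I/M$. The total variation distance between $u^2$ and $\hat u^2$ is at most $\eta$, so $\E\min(1,|\hat v/\hat u-\hat Z_t^{1/2}|)\le\eta+CtI/M$. Adding the three bounds proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Rate}]
Let $\mathcal C$ be the deterministic set of pairs $(m,i)$ that Step~\ref{Step:Config} can produce when $|\tilde z-z|\le n\tau/20$. In that case $\min(\tilde z,n-\tilde z)\in[0.95n\tau,1.05n\tau]$, so $m$ takes at most two values, both greater than $n\tau/7$. For each of them, $i$ takes at most two values. Hence $|\mathcal C|\le4$. The window contains every integer within $m$ of $\tilde z$, so for every pair in $\mathcal C$,
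\begin{equation}\label{Eq:Window}
W\supseteq\{t\in\mathbb Z:|t-z|\le n\tau/20\},\qquad J_1\subseteq[z],\qquad J_2\subseteq[n]\setminus[z].
\end{equation}
For $\chi\in\mathcal C$, let $\hat z_\chi$ be the result of running the remaining steps with the fixed pair $\chi$, and let $\mathcal E_\chi$ be the event in Proposition~\ref{Prop:Select}. Let $\mathcal E:=\{|\tilde z-z|\le n\tau/20\}\cap\bigcap_\chi\mathcal E_\chi$. Then $\PP(\mathcal E^{\mathrm c})\le30e^{-x}$, and on $\mathcal E$ we have $\hat z=\hat z_\chi$ for some $\chi\in\mathcal C$.

Fix $\chi$ and condition on the columns in $J_1\cup J_2$, which are independent of those in $W$. On $\mathcal E_\chi$, Proposition~\ref{Prop:Clip}(a) shows that $\hat z_\chi-z=\zeta(\hat Z)$ for a $(2I_S/3)$-walk $\hat Z$. By Lemma~\ref{Lem:Cyclic} and Jensen's inequality, $\E(e^{I_S|\hat z_\chi-z|/3}\mathbf 1_{\mathcal E_\chi})\le3$. Summing over $\chi$,
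\[
\E\bigl(e^{I_S|\hat z-z|/3}\mathbf 1_{\mathcal E}\bigr)\le12.
\]
This gives the tail bound, and also $\E\{(\hat z-z)^2\mathbf 1_{\mathcal E}\}\le C/I_S^2$. Finally, let $y:=n\tau I_S\ge M^4$. By~\eqref{Eq:x}, $\tau^{-2}\le e^{x/2}$, and also $x\ge\sqrt y$. Thus
\begin{equation}\label{Eq:Bad}
I_S^2\,\E\{(\hat z-z)^2\mathbf 1_{\mathcal E^{\mathrm c}}\}\le30y^2\tau^{-2}e^{-x}\le30y^2e^{-\sqrt y/2}\le C/M,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:FWS}]
Let $\lambda:=48M_0^4\log(pn)$. The hypothesis implies that $n\tau\|\theta\|_{2,\q}^2\ge\lambda\sum_{j:\theta_j\ne0}(1+\theta_j^2)$. Hence the set
\[
S:=\{j\in[p]:n\tau q_j\theta_j^2\ge\lambda(1+\theta_j^2)/2\}
\]
satisfies $\sum_{j\in S}q_j\theta_j^2\ge\|\theta\|_{2,\q}^2/2$. Since $1-e^{-y/8}\ge y/\{8(1+y)\}$ for $y\ge0$, we obtain
\[
\I(\theta_S)\ge\frac1{16\Delta}\qquad\text{and}\qquad n\tau\I(\theta_S)\ge\frac{\lambda|S|}{16}=3M_0^4|S|\log(pn).
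\]
As $d(|S|)+\log(1/\tau)\le3|S|\log(pn)$, condition~\eqref{Eq:Cond} holds, and Theorem~\ref{Thm:Rate} gives both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Exact}}

\begin{proof}
By Jensen's inequality and Lemma~\ref{Lem:Cyclic}, $\mathcal R\le2\sum_{t\ge1}te^{-tI}\le2/I^2$. In the doubly infinite sample with known means, $z+\zeta(Z)$ can be computed without knowing $z$, and has risk $\mathcal R$ for every $z$. Take two changepoints at distance $r:=\lfloor1/I\rfloor\ge2/(3I)$. The corresponding affinity is at least $(1-I)^r\ge1/4$, so Lemma~\ref{Lem:TwoPoint} gives $\mathcal R\ge1/(144I^2)$.

For the risk bound, we keep the notation of the proof of Theorem~\ref{Thm:Rate}. Construct $Z$ from the actual columns at times within $n\tau/20$ of $z$, and from fresh independent columns at all other times. By~\eqref{Eq:Window}, this single process is independent of the columns in $J_1\cup J_2$ for each $\chi\in\mathcal C$.

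Fix $\chi$, condition on these columns and suppose that $\mathcal E_\chi$ occurs. Then $\hat Z$ is an $(I/2)$-walk. Since $M^{1/3}/I\le n\tau/20$, Proposition~\ref{Prop:Clip}(b) shows that $\E\min(1,|Z_t^{1/2}-\hat Z_t^{1/2}|)\le CM^{-1/3}$ for $|t|\le M^{1/3}/I$. So Lemma~\ref{Lem:Stable} applies with $\delta$ a constant multiple of $M^{-1/3}$, and gives
\[
\E\bigl[\{\hat z_\chi-z-\zeta(Z)\}^2\mathbf 1_{\mathcal E_\chi}\bigr]\le CM^{-1/36}/I^2.
\]
Now
\[
|\hat z-z|\le|\zeta(Z)|+\sum_{\chi\in\mathcal C}|\hat z_\chi-z-\zeta(Z)|\mathbf 1_{\mathcal E_\chi}+|\hat z-z|\mathbf 1_{\mathcal E^{\mathrm c}}.
\]
By Minkowski's inequality and~\eqref{Eq:Bad}, $\{\E(\hat z-z)^2\}^{1/2}\le\mathcal R^{1/2}+CM^{-1/72}/I$. The result follows because $1/I\le12\mathcal R^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Lower}}

\begin{proof}
In (a), the affinity of the two laws is at least $(1-I)^r\ge e^{-3rI/2}$, and Lemma~\ref{Lem:TwoPoint} applies.

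For (b), we may assume that $|K|I$ exceeds a large constant. The maximum risk is at least the Bayes risk for the uniform prior on $K$. Under $\PP_z$, the error of the Bayes estimator is $\zeta(Y)$, where $Y$ is the restriction of $Z$ to $K-z$. Let $\delta:=(|K|I)^{-1/2}$. For all but a fraction $2\delta$ of the points $z\in K$, the set $K-z$ contains every integer $t$ with $|t|\le1/(\delta I)$. For these points, Lemma~\ref{Lem:Stable} gives
\[
\{\E\zeta(Y)^2\}^{1/2}\ge\mathcal R^{1/2}-C\delta^{1/24}/I\ge(1-C\delta^{1/24})\mathcal R^{1/2}.
\]
Squaring and averaging over $z\in K$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Necessary}}

\begin{proof}
Take $\gamma\le1/512$, and define $a_j>0$ by $q_j(1-e^{-a_j^2/8})=2I/k$. Then $a_j^2\le32\gamma$ and $q_ja_j^2\le\beta:=32I/k$. At least one of the following two cases occurs.

\emph{Case 1: $mI\le2\gamma\log(n/m)$.} Let $v:=(a_1,\ldots,a_k,0,\ldots,0)^\top$, and compare $(\mu^{(1)},\mu^{(2)},z)=(v,0,m)$ with $(0,v,n-m)$. Both laws belong to the class. Their means differ in $2m$ columns, so their affinity is at least $(1-2I)^{2m}\ge e^{-8mI}\ge m/n$. The changepoints are at least $n/2$ apart, so by Lemma~\ref{Lem:TwoPoint} the minimax risk is at least $m^2/16\ge1/(16\gamma^2I^2)$. This suffices for small $\gamma$.

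\emph{Case 2: $mI\le2\gamma d(k)$.} We hide each signal among many rows, a standard device; see \citet{Reale} for its use in dating changes with complete data. Let $\nu:=\lfloor p/k\rfloor$, so that $m\beta\le64\gamma\log(2e\nu)$, and take $k$ disjoint sets of $\nu$ rows. Set $\mu^{(2)}=0$, and draw $\mu^{(1)}$ independently on each set as follows. With probability $1/10$ it vanishes there. Otherwise it has one non-zero entry $\pm a_j$, with the row $j$ and the sign chosen uniformly. All remaining entries are zero.

For one such set $A$, let $\mathcal L_t$ be the likelihood ratio of the resulting mixture with change at $t$, relative to the law with all means zero. Write $\E_0$ for expectation under the latter. Then $\mathcal L_t\ge1/10$. Taking two independent draws from the prior, which interact only if they choose the same row, we find that
\[
\E_0(\mathcal L_t\mathcal L_{t'})=1+\frac{0.81}{\nu^2}\sum_{j\in A}\bigl\{f_j(\min(t,t'))-1\bigr\},\qquad f_j(t):=\frac{(1+\beta_j^+)^t+(1-\beta_j^-)^t}2,
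\]
where $\beta_j^+:=q_j(e^{a_j^2}-1)$ and $\beta_j^-:=q_j(1-e^{-a_j^2})$. We have $0\le\beta_j^-\le\beta_j^+\le2\beta$ and $\beta_j^+-\beta_j^-\le2q_ja_j^4\le64\gamma\beta$. Hence for $t\le2m$,
\[
f_j(t+1)-f_j(t)\le\frac{\beta_j^+-\beta_j^-}2+t(\beta_j^+)^2e^{t\beta_j^+}\le32\gamma\beta+8m\beta^2e^{4m\beta}\le C\gamma\nu\beta,
\]
where the last step uses $e^{4m\beta}\le(2e\nu)^{1/2}$ and $m\beta\le64\gamma(2e\nu)^{1/2}$.

Let $r:=\lceil4\Lambda/I\rceil\le5\Lambda/I$, which is at most $m$ for small $\gamma$. Then
\[
\E_0\bigl(\mathcal L_{m+r}^{1/2}-\mathcal L_m^{1/2}\bigr)^2\le\frac52\E_0(\mathcal L_{m+r}-\mathcal L_m)^2\le\frac{5}{2\nu^2}\sum_{j\in A}\{f_j(m+r)-f_j(m)\}\le C\gamma r\beta.
\]
Summing over the $k$ independent sets, the mixtures with changes at $m$ and $m+r$ have total variation distance at most $C\sqrt{\gamma\Lambda}$, which is at most $1/10$ for small $\gamma$. By Markov's inequality, the prior gives probability at least $4/5$ to the event that $\mu^{(1)}$ has at least $k/2$ non-zero entries, and on this event both laws lie in $\mathcal P(k,m,I)$. Conditioning on it moves each mixture by at most $1/5$ in total variation, so the conditioned mixtures are at distance at most $1/2$. By Lemma~\ref{Lem:TwoPoint}, the minimax risk is at least $r^2/16\ge\Lambda/I^2$.
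\end{proof}

\appendix
\section{Auxiliary lemmas and proofs}

We continue to take $\sigma=1$. The first lemma is what allows us to avoid any condition on $Q$.

\begin{lemma}\label{Lem:Cover}
Let $J\subseteq[n]$ be deterministic and let $x>0$. With probability at least $1-2e^{-x}$,
\[
\Bigl|\sqrt{\Phi_J(v)}-\sqrt{|J|\I(v)}\Bigr|\le\sqrt{2d(\|v\|_0)+x}\quad\text{for all }v\in\R^p.
\]
\end{lemma}

\begin{proof}
For $A\subseteq[p]$, let $H(A)$ be the number of pairs $(t,G)\in J\times\G$ such that $\omega_{j,t}=1$ for some $j\in A\cap G$. This is a sum of independent Bernoulli variables; call its mean $\lambda=\lambda(A)$. Chernoff's bound for the tail beyond $y$, on either side of $\lambda$, has exponent $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. Also, $\sum_{A\ne\emptyset}e^{-2d(|A|)}\le\sum_{s=1}^pe^{-d(s)}<1$. So with probability at least $1-2e^{-x}$,
\begin{equation}\label{Eq:Hits}
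\bigl\{\sqrt{H(A)}-\sqrt{\lambda(A)}\bigr\}^2\le2d(|A|)+x\quad\text{for all }A\subseteq[p].
\end{equation}
Given $v$, let $\mathsf A$ be an auxiliary random set that contains each $j$ independently with probability $1-e^{-v_j^2/8}$. Then $|\mathsf A|\le\|v\|_0$. Averaging over $\mathsf A$ alone, we have $\Phi_J(v)=\E_{\mathsf A}H(\mathsf A)$ and $|J|\I(v)=\E_{\mathsf A}\lambda(\mathsf A)$. The result follows from~\eqref{Eq:Hits} and the triangle inequality in $L^2$ for the law of $\mathsf A$.
\end{proof}

\begin{lemma}\label{Lem:Chi}
Let $\xi_1,\ldots,\xi_p$ be independent, each either standard normal or zero, and let $x>0$. With probability at least $1-e^{-x}$, we have $\|\xi_A\|_2^2\le10d(|A|)+4x$ for all $A\subseteq[p]$.
\end{lemma}

\begin{proof}
Since $\E e^{\|\xi_A\|_2^2/4}\le2^{|A|/2}\le e^{d(|A|)/2}$, Markov's inequality bounds the probability of failure by $\sum_{A\ne\emptyset}e^{-2d(|A|)-x}\le e^{-x}$.
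\end{proof}

The proof of the next lemma uses cyclic shifts, in the spirit of \citet{Spitzer}.

\begin{lemma}\label{Lem:Cyclic}
Let $(Y_t)_{t\in U}$ be a $\kappa$-walk, and let $\pi_t:=Y_t/\sum_{s\in U}Y_s$. Then, for $t\in U\setminus\{0\}$ and $y>0$,
\[
\E\pi_t\le\frac{e^{-\kappa|t|}}{|t|},\qquad\E\sum_{s\in U}e^{\kappa|s|/2}\pi_s\le3,\qquad\PP\Bigl(\sup_{s\in U}Y_s>y^2\Bigr)\le\frac2y.
\]
\end{lemma}

\begin{proof}
The normalising sum is finite almost surely, because $\E\sum_s\sqrt{Y_s}<\infty$. Fix $t\ge1$, and let $b_i:=\sum_{s=1}^iY_s$. We have $\pi_t\le Y_t/\sum_{s=0}^tY_s$. Shifting the first $t$ ratios cyclically by $i$ places preserves their joint law, and turns this upper bound into $Y_tY_i/(b_t-b_{i-1}+Y_tb_i)$. Since $Y_i=b_i-b_{i-1}$,
\[
t\,\E\pi_t\le\E\sum_{i=1}^t\frac{Y_t(b_i-b_{i-1})}{b_t-b_{i-1}+Y_tb_i}\le\E\int_0^{b_t}\frac{Y_t\,db}{b_t-b+Y_tb}=\E\frac{Y_t\log Y_t}{Y_t-1}\le\E\sqrt{Y_t}\le e^{-\kappa t}.
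\]
Here the last fraction is read as one at $Y_t=1$, and we used the inequality between the logarithmic and geometric means. Negative $t$ is treated in the same way. It follows that
\[
\E\sum_s(e^{\kappa|s|/2}-1)\pi_s\le2\sum_{t\ge1}\frac{e^{-\kappa t/2}-e^{-\kappa t}}t=2\log(1+e^{-\kappa/2})\le2.
\]
The last claim is the maximal inequality for the non-negative supermartingale $\sqrt{Y_t}$, applied on each side of zero.
\end{proof}

\begin{lemma}\label{Lem:Stable}
Let $Z$ be as in~\eqref{Eq:Z}, with $I=\I(\theta)\le1$, and let $\delta\in(0,1]$. Let $(Y_t)_{t\in U}$ be an $(I/2)$-walk on the same probability space. Suppose that every integer $t$ with $|t|\le1/(\delta I)$ belongs to $U$ and satisfies $\E\min(1,|\sqrt{Z_t}-\sqrt{Y_t}|)\le\delta$. Then
\[
\E\{\zeta(Y)-\zeta(Z)\}^2\le C\delta^{1/12}/I^2.
\]
\end{lemma}

\begin{proof}
Let $T:=\delta^{-1/6}$, and let $Y'$ and $Z'$ be the restrictions of $Y$ and $Z$ to $U':=\{t\in\mathbb Z:|t|\le T/I\}$. With $\pi_t$ as in Lemma~\ref{Lem:Cyclic},
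\[
I|\zeta(Y)-\zeta(Y')|=I\Bigl|\sum_{t\in U\setminus U'}\{t-\zeta(Y')\}\pi_t\Bigr|\le\frac2T\sum_{t\in U}(It)^2\pi_t,
\]
and by that lemma the right-hand side has mean at most $C/T$. The same holds for $Z$. Next,
\[
I|\zeta(Z')-\zeta(Y')|=\frac{I\bigl|\sum_{t\in U'}\{t-\zeta(Y')\}(Z_t-Y_t)\bigr|}{\sum_{t\in U'}Z_t}\le2T\,\frac{\sum_{t\in U'}|Z_t-Y_t|}{\sum_{t\in U'}Z_t}.
\]
Outside an event of probability at most $4/T$, both walks are bounded by $T^2$, and then $|Z_t-Y_t|\le2T^2\min(1,|\sqrt{Z_t}-\sqrt{Y_t}|)$. The sum of these upper bounds over $U'$ has mean at most $6T^3\delta/I$. For the denominator,~\eqref{Eq:Affinity} gives
\[
\PP(Z_t<1/4)\le4\E(\sqrt{Z_t}-1)^2\le8/T\quad\text{for }0\le t\le1/(TI).
\]
So, outside an event of probability at most $16/T$, at least half of these $t$ have $Z_t\ge1/4$, and the denominator is at least $1/(8TI)$. Writing $D:=I|\zeta(Y)-\zeta(Z)|$, we conclude that
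\[
\E\min(1,D)\le C/T+96T^5\delta\le C\delta^{1/6}.
\]
Finally, $\E D^4\le C$ by Lemma~\ref{Lem:Cyclic} and Jensen's inequality. Since $D^2\le\min(1,D)(D+D^2)$, the Cauchy--Schwarz inequality yields $\E D^2\le C\delta^{1/12}$.
\end{proof}

We finish with the form of Le Cam's two-point bound that we have used.

\begin{lemma}\label{Lem:TwoPoint}
Let $P_1,P_2$ have affinity $\alpha$, and let $z_1,z_2\in\R$ satisfy $|z_1-z_2|=r>0$. For every estimator $\check z$,
\[
\max_bP_b(|\check z-z_b|\ge r/2)\ge\frac{1-d_{\mathrm{TV}}(P_1,P_2)}2\ge\frac{\alpha^2}4\qquad\text{and}\qquad\max_b\E_{P_b}(\check z-z_b)^2\ge\frac{r^2\alpha^2}4.
\]
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be the densities. The two probabilities sum to at least $\int\min(f_1,f_2)=1-d_{\mathrm{TV}}(P_1,P_2)$. By pointwise minimisation, the two mean squared errors sum to at least $r^2\int f_1f_2/(f_1+f_2)$. It remains to note that $\int\min(f_1,f_2)\ge\int f_1f_2/(f_1+f_2)\ge\alpha^2/2$, by the Cauchy--Schwarz inequality.
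\end{proof}

\begin{thebibliography}{99}

\bibitem[Birg\'e(2006)]{Birge}
Birg\'e, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{42}, 273--325.

\bibitem[Dachian and Negri(2011)]{DN}
Dachian, S. and Negri, I. (2011) On compound Poisson processes arising in change-point type statistical models as limiting likelihood ratios. \emph{Stat. Inference Stoch. Process.}, \textbf{14}, 255--271.

\bibitem[Enikeeva and Harchaoui(2019)]{EH}
Enikeeva, F. and Harchaoui, Z. (2019) High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.}, \textbf{47}, 2051--2079.

\bibitem[Follain, Wang and Samworth(2022)]{FWS}
Follain, B., Wang, T. and Samworth, R.~J. (2022) High-dimensional changepoint estimation with heterogeneous missingness. \emph{J. Roy. Statist. Soc., Ser. B}, \textbf{84}, 1023--1055. arXiv:2108.01525.

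\bibitem[Gushchin, Kordzakhia and Novikov(2018)]{GKN}
Gushchin, A., Kordzakhia, N. and Novikov, A. (2018) Translation invariant statistical experiments with independent increments. \emph{Stat. Inference Stoch. Process.}, \textbf{21}, 363--383.

\bibitem[Huber(1965)]{Huber}
Huber, P.~J. (1965) A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, \textbf{36}, 1753--1758.

\bibitem[Ibragimov and Has'minskii(1981)]{IH}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981) \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

\bibitem[Kaul et~al.(2021)]{Kaul}
Kaul, A., Fotopoulos, S.~B., Jandhyala, V.~K. and Safikhani, A. (2021) Inference on the change point under a high dimensional sparse mean shift. \emph{Electron. J. Statist.}, \textbf{15}, 71--134.

\bibitem[Liu and Chen(2026)]{LiuChen}
Liu, M. and Chen, H. (2026) Graph-based change-point detection for partially observed high-dimensional data. \emph{arXiv preprint}, arXiv:2609.06550.

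\bibitem[Londschien, Kov\'acs and B\"uhlmann(2021)]{Londschien}
Londschien, M., Kov\'acs, S. and B\"uhlmann, P. (2021) Change-point detection for graphical models in the presence of missing values. \emph{J. Comput. Graph. Statist.}, \textbf{30}, 768--779.

\bibitem[Moen, Glad and Tveten(2024)]{Moen}
Moen, P.~A.~J., Glad, I.~K. and Tveten, M. (2024) Efficient sparsity adaptive changepoint estimation. \emph{Electron. J. Statist.}, \textbf{18}. arXiv:2306.04702.

\bibitem[Nemhauser, Wolsey and Fisher(1978)]{NWF}
Nemhauser, G.~L., Wolsey, L.~A. and Fisher, M.~L. (1978) An analysis of approximations for maximizing submodular set functions---I. \emph{Math. Program.}, \textbf{14}, 265--294.

\bibitem[Pilliat, Carpentier and Verzelen(2023)]{Pilliat}
Pilliat, E., Carpentier, A. and Verzelen, N. (2023) Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Statist.}, \textbf{17}, 1240--1315.

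\bibitem[Reale, Price and Robertson(2027)]{Reale}
Reale, M., Price, C. and Robertson, B. (2027) Sharp sparsity transitions for dating common mean breaks in panels. \emph{arXiv preprint}, arXiv:2612.49789.

\bibitem[Spitzer(1956)]{Spitzer}
Spitzer, F. (1956) A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, \textbf{82}, 323--339.

\bibitem[Verzelen et~al.(2023)]{Verzelen}
Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023) Optimal change-point detection and localization. \emph{Ann. Statist.}, \textbf{51}, 1586--1610.

\bibitem[Wang and Samworth(2018)]{WS}
Wang, T. and Samworth, R.~J. (2018) High dimensional change point estimation via sparse projection. \emph{J. Roy. Statist. Soc., Ser. B}, \textbf{80}, 57--83.

\bibitem[Xie, Huang and Willett(2013)]{Xie}
Xie, Y., Huang, J. and Willett, R. (2013) Change-point detection for high-dimensional time series with missing data. \emph{IEEE J. Sel. Top. Signal Process.}, \textbf{7}, 12--27.

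\end{thebibliography}
\end{document}
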